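\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\ra}{\textsc{Reachable Assignment}}
\newcommand{\ro}{\textsc{Reachable Object}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dR}{\mathsf{R}}
\newcommand{\dL}{\mathsf{L}}

\title{On Reachable Assignments: Linear Time on Cycles,\\ NP-Completeness on Unicyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \ra{}, each of $n$ agents holds one object and has strict preferences over the objects. Two agents that are adjacent in a given graph may swap their objects if both gain. The question is whether such swaps can lead to a given target assignment. M\"uller and Bentert solved the problem on cycles in $O(n^3)$ time and proposed graphs of constant feedback edge number as a next case to study. We solve it on cycles in time linear in the total length of the preference lists. This is $O(n^2)$, which is optimal. We also show that the problem is NP-complete on connected graphs with exactly one cycle, even if the maximum degree is three. Since trees are polynomial-time solvable, hardness begins exactly at feedback edge number one.
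\end{abstract}

\section{Introduction}
In a housing market \cite{SS}, every agent owns one indivisible object and tries to improve by trading. Gourv\`es, Lesca, and Wilczynski \cite{GLW} introduced a decentralized version in which a trade involves two neighbors in a social network and must benefit both. \ra{} asks whether a given assignment can arise in this way; Figure~\ref{fig:ex} shows an example. \ro{} asks whether a given agent can obtain a given object.

Gourv\`es et al.\ \cite{GLW} proved that \ra{} is NP-complete in general and polynomial-time solvable on trees. M\"uller and Bentert \cite{MB} proved NP-hardness on cliques and gave an $O(n^3)$-time algorithm for cycles, which to our knowledge is the best previous bound. They observed that on trees and cycles every object has few paths to choose from. They therefore suggested studying other classes with this property, in particular graphs of constant feedback edge number. \ro{} is NP-complete on trees \cite{GLW} and was solved on paths, via 2-SAT, by Huang and Xiao \cite{HX} and by Bentert et al.\ \cite{BCFW}. Later work considered networks of objects \cite{LPS} and dichotomous preferences \cite{Ito}.

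We prove two results for strict preferences. First, \ra{} on cycles can be solved in $O(m)$ time, where $m\le n^2$ is the total length of the preference lists (Theorem~\ref{thm:cycle}). The algorithm also finds the swaps, and every deterministic algorithm must read $\Omega(n^2)$ list entries in the worst case. Second, the problem is NP-complete on \emph{unicyclic} graphs, that is, trees with one additional edge (Theorem~\ref{thm:hard}). In these graphs every object has at most two paths to choose from. So unless $\mathrm{P}=\mathrm{NP}$, neither a bounded number of paths nor a bounded feedback edge number makes the problem tractable.

\begin{figure}[t]
\[
\begin{array}{ll@{\qquad\qquad}ll}
0: & x_2\succ x_1\succ\boxed{x_0} & 1: & x_3\succ x_0\succ\boxed{x_1}\\[4pt]
3: & x_1\succ x_2\succ\boxed{x_3} & 2: & x_0\succ x_3\succ\boxed{x_2}
\end{array}
\]
\caption{An instance on the cycle $0,1,2,3$, with the initial objects in boxes. Swapping over $\{0,1\}$ and $\{2,3\}$, and then over $\{1,2\}$ and $\{3,0\}$, gives every agent its favorite object.}
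\label{fig:ex}
\end{figure}

Our algorithm takes several ideas from \cite{MB}: assigning directions to objects, checking them greedily, computing how many objects move in each direction, and reducing to 2-SAT after guessing two objects. The uniqueness of the edge on which two objects swap, and the restriction to two candidate partners per edge, appear for paths in \cite{BCFW}. The speed-up has two sources. We unroll the cycle and split the resulting affine permutation into the components of its inversion graph, a standard decomposition \cite{MT}. This shows that two guesses suffice in place of $n$, unless the target is a rotation of the initial assignment. For a rotation, the number of guesses can be balanced against the cost of each guess. The hardness proof runs many rotations one after another on a single cycle, with pendant vertices supplying the objects.

\section{Preliminaries and Preprocessing}
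Intervals such as $[a,b]$ and $[a,b)$ consist of integers. An instance of \ra{} has a graph on $n$ agents, a set of $n$ objects, and bijections $\sigma_0$ and $\sigma$ from the agents to the objects. Each agent $v$ has a strictly ordered list $\succ_v$ that contains $\sigma_0(v)$, and it accepts no object outside this list. A swap between adjacent agents is \emph{rational} if both receive an object that they prefer to their current one. The question is whether rational swaps can transform $\sigma_0$ into $\sigma$. We write $m$ for the total length of the lists and use the word RAM model.

An agent never accepts an object that it has given away. Hence every object travels along a simple path, there are at most $m$ swaps, and the problem is in NP.

\begin{definition}
A \emph{routing} assigns to each object a simple path, its \emph{route}, from its initial agent to its target agent. A \emph{move} is a swap, rational or not, that advances both objects along their routes. An \emph{execution} is a sequence of moves from $\sigma_0$ to $\sigma$. A routing is \emph{successful} if it has an execution in which all moves are rational.
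\end{definition}

Thus $\sigma$ is reachable if and only if some routing is successful. We identify a move by its two objects and the agents that hold them. The next lemma is the principle behind the greedy algorithms in \cite{GLW,MB}.

\begin{lemma}\label{lem:greedy}
All executions of a routing consist of the same moves. On a path or a cycle, one can test in $O(m)$ time whether a routing, given by the directions of the objects, is successful, and if so output an execution.
\end{lemma}
\begin{proof}
Suppose that a move of objects $p$ and $q$ over an edge $e$ is available, and take any execution. Its first move involving $p$ or $q$ uses $e$, so it is this move. The earlier moves avoid both ends of $e$, so the move can be shifted to the front. By induction, every sequence of moves extends to a reordering of the given execution. This proves the first claim, and it shows that the test may perform available moves in any order.

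The set of available moves can be updated in constant time per move. To check a move, scan the lists of both agents upward from their current objects until the offered objects are found, and reject if one is not found. No entry is scanned more than a constant number of times.
\end{proof}

If $\sigma_0(v)=\sigma(v)$, then $v$ never swaps. On a cycle this leaves only one routing to test. In Section~\ref{sec:cycle} we therefore assume that no object starts at its target.

\section{A Linear-Time Algorithm for \ra{} on Cycles}\label{sec:cycle}
Subsection~\ref{sub:blocks} determines which routings have an execution, ignoring the preferences. Subsection~\ref{sub:heights} shows what the preferences imply once two directions are guessed. Subsection~\ref{sub:sat} reduces each guess to 2-SAT and bounds the number of guesses.

\subsection{Directions and Blocks}\label{sub:blocks}
Number the agents clockwise from $0$ to $n-1$ and unroll the cycle onto $\Z$. Position $i$ represents agent $i\bmod n$ and initially holds a copy of that agent's object, called \emph{copy~$i$}. Each swap is performed simultaneously at all its translates by multiples of $n$.

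Let $t(i)\in[i+1,i+n)$ be the position that represents the target agent of copy $i$. Then $t$ is a bijection of $\Z$ with $t(i+n)=t(i)+n$. Put
\[
k:=\frac1n\sum_{i=0}^{n-1}\bigl(t(i)-i\bigr),\qquad \pi(i):=t(i)-k.
\]
Since $t$ permutes the residues modulo $n$, the number $k$ is an integer in $[1,n)$. Mirroring the cycle replaces $k$ by $n-k$, so we assume $k\le n/2$.

An \emph{option} is a pair $(i,d)$ with $d\in\{\dR,\dL\}$. The option $(i,\dR)$ sends copy $i$ to the right, to position $t(i)$. The option $(i,\dL)$ sends it to the left, to position $t(i)-n$. A routing is thus an $n$-periodic map $\gamma\colon\Z\to\{\dR,\dL\}$. Given $\gamma$, let $H(i,j)$ be the number of $\dL$-copies with index in $[i,j)$ for $i\le j$, and let $H(j,i):=-H(i,j)$. An \emph{inversion} is a pair $i<j$ with $\pi(i)>\pi(j)$.

\begin{lemma}\label{lem:geo}
A routing has an execution if and only if
\begin{itemize}
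\item[(a)] exactly $k$ of the $n$ objects have direction $\dL$, and
\item[(b)] the two copies in every inversion have different directions.
\end{itemize}
In an execution, the following hold for every $\dR$-copy $i$.
\begin{itemize}
\item[(c)] It is swapped with every $\dL$-copy $j>i$ that satisfies $\pi(j)<\pi(i)+n$.
\item[(d)] Its partner in the move from $u$ to $u+1$ is the unique $\dL$-copy $j$ with $H(i,j)=u-i$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\ell$ objects have direction $\dL$, then the signed displacements of the objects sum to $nk-n\ell$. Each move contributes zero to this sum, which gives (a). Copies with the same direction are never swapped and so keep their order, which gives (b).

Conversely, assume (a) and (b). After any sequence of moves, the remaining displacements sum to zero, and copies with the same direction are ordered like their destinations. Suppose that some copy is unfinished. Then there are an unfinished $\dR$-copy at a position $u$ and an unfinished $\dL$-copy at a position $w>u$. Choose them with $w-u$ minimal. All copies between them are at their destinations, so the two chosen copies must both pass all of these. One of the two would pass a copy with its own direction, unless $w=u+1$. Hence a move is available, and continuing in this way yields an execution.

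In (c), copy $j$ starts to the right of $i$ and ends at $t(j)-n<t(i)$. For (d), observe that $i$ passes the $\dL$-copies to its right in their initial order, one per move.
\end{proof}

The \emph{inversion graph} has vertex set $\Z$ and the inversions as edges. We call its components \emph{blocks}. Condition (b) says that $\gamma$ is a proper $2$-coloring of this graph. The structural part of the next lemma is standard; see, e.g., \cite{MT}.

\begin{lemma}\label{lem:blocks}
Either $\Z$ is a single block, or every block is an interval of at most $n$ integers that $\pi$ maps onto itself. In $O(n)$ time one can find the blocks and either compute an $n$-periodic proper $2$-coloring $\chi$ or conclude that there is no proper $2$-coloring.
\end{lemma}
\begin{proof}
If $(i,j)$ is an inversion and $i<i'<j$, then $i'$ forms an inversion with $i$ or with $j$. Hence blocks are intervals. Suppose that a block begins at $c$. By periodicity, blocks begin at all points of $c+n\Z$. No inversion $(i,j)$ has $i<c\le j$, so $\pi$ maps the integers below $c$ onto the integers below some $c'$. It therefore maps $[c,c+n)$ onto $[c',c'+n)$. Since $\pi(i)-i$ sums to zero over a period, $c'=c$. This proves the first claim.

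Let $\chi(i)$ record whether $i$ is the right end of an inversion. If no integer is both a left end and a right end of inversions, then $\chi$ is proper. Otherwise the graph has a triangle. Every inversion $(i,j)$ satisfies $j<t(j)<t(i)<i+n$. Hence the left ends, right ends, and block boundaries in $[0,n)$ can be read off the prefix maxima and suffix minima of $\pi$ on $[-n,2n)$.
\end{proof}

If there is no proper coloring, we reject. Otherwise (b) is equivalent to
\begin{equation}\label{eq:block}
\gamma(i)=\gamma(i+1)\iff\chi(i)=\chi(i+1)\qquad\text{whenever $i$ and $i+1$ share a block.}
\end{equation}
If $\Z$ is a single block, then only two routings satisfy \eqref{eq:block}, and we test both by Lemma~\ref{lem:greedy}. From now on, all blocks are finite.

\begin{lemma}\label{lem:cross}
Let $[b,b')$ be a block. In an execution, every $\dR$-copy of this block is swapped with every $\dL$-copy in $[b',b+n)$. Likewise, every $\dL$-copy of the block is swapped with every $\dR$-copy in $[b'-n,b)$.
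\end{lemma}
\begin{proof}
Both $[b,b+n)$ and $[b'-n,b')$ are unions of blocks, so $\pi$ maps each onto itself. On either interval the values of $\pi$ differ by less than $n$, and Lemma~\ref{lem:geo}(c) applies.
\end{proof}

\subsection{Guesses and Heights}\label{sub:heights}
An option is \emph{admissible} if every agent on its route lists its object. Successful routings use only admissible options. The admissible routes of the $n$ objects have total length at most $2m$.

We find the admissible options in $O(m)$ time as follows. Group the list entries by object. For each object, write its ranks into a scratch array indexed by agents, follow both routes for as long as the agents list the object, and erase the entries again. We store the ranks found along each admissible route. Two objects can then be compared in constant time at any position common to two admissible routes.

For admissible options $(i,\dR)$ and $(j,\dL)$, let $e(i,j)$ be the largest position on both routes whose agent prefers the object of $j$ to the object of $i$, if there is such a position. It can be computed in time linear in the length of the shorter route.

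\begin{lemma}[cf.\ \cite{BCFW,MB}]\label{lem:edge}
Suppose that a successful routing swaps an $\dR$-copy $i$ with an $\dL$-copy $j$ between the positions $u$ and $u+1$. Then $u=e(i,j)$, and hence $H(i,j)=e(i,j)-i$.
\end{lemma}
\begin{proof}
The agent at $u$ gives up $i$ for $j$. Each common position larger than $u$ holds $j$ before this swap and $i$ after it, so its agent prefers the object of $i$. The second claim follows from Lemma~\ref{lem:geo}(d).
\end{proof}

A \emph{guess} is a pair $(p,q)$ of copies such that $(p,\dR)$ and $(q,\dL)$ are admissible. A routing \emph{respects} the guess if it uses both options. The time spent on one guess will be $O(\tau)$, where
\[
\tau:=\begin{cases}nk&\text{if $\pi$ is the identity,}\\ m&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:height}
Given a guess $(p,q)$, one can compute in $O(\tau)$ time a partial function $h$ on the admissible options such that every successful routing $\gamma$ respecting the guess satisfies
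\begin{equation}\label{eq:fit}
H(p,i)=h(i,\gamma(i))\qquad\text{for all } i\in\Z.
\end{equation}
Moreover, $h(i+n,d)=h(i,d)+k$, $h(p,\dR)=0$, and $h(p,\dL)$ is undefined.
\end{lemma}
\begin{proof}
Let $\gamma$ be such a routing. Since $H(i,i+n)=k$, it suffices to treat one translate of each option. By \eqref{eq:block}, the guess determines all directions in the block of $p$. It thus determines $H(p,j)$ for the $\dL$-copies $j$ of that block. Every $\dL$-copy with no translate in that block has a translate $j$ that is swapped with $p$, by Lemma~\ref{lem:cross}. Then $H(p,j)=e(p,j)-p$. These numbers do not depend on $\gamma$, and we take them as $h(j,\dL)$. In particular, we obtain $H(p,q)$.

In the same way, the block of $q$ and the values $e(i,q)$ determine $H(i,q)$ under the assumption that $\gamma(i)=\dR$. We set $h(i,\dR):=H(p,q)-H(i,q)$. A value stays undefined if the option contradicts the known directions in a block or if a required number does not exist. If we do not obtain $h(p,\dR)=0$, then no such $\gamma$ exists and we may set $h(p,\dR):=0$ anyway.

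The time is $O(n)$ plus the time for the values $e(p,j)$ and $e(i,q)$. Charging these to the admissible routes of $j$ and $i$ gives $O(m)$. If $\pi$ is the identity, then every route to the right has length $k$, which gives $O(nk)$.
\end{proof}

We call $h(i,d)$ the \emph{height} of the option, and we say that a routing \emph{fits} if it satisfies \eqref{eq:fit}. Equivalently, all its options have a height and
\begin{equation}\label{eq:step}
h(i+1,\gamma(i+1))-h(i,\gamma(i))=\begin{cases}1&\text{if }\gamma(i)=\dL,\\0&\text{if }\gamma(i)=\dR\end{cases}
\qquad\text{for } i\in[p,p+n).
\end{equation}
A fitting routing satisfies Lemma~\ref{lem:geo}(a), because $H(p,p+n)=h(p+n,\dR)=k$.

An option is \emph{live} if some fitting routing uses it. By \eqref{eq:step}, the fitting routings are the paths from $(p,\dR)$ to $(p+n,\dR)$ in a layered digraph with at most two vertices per layer. One forward and one backward search therefore find the live options in $O(n)$ time.

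\begin{lemma}\label{lem:two}
At most two live options with direction $\dL$ have the same height.
\end{lemma}
\begin{proof}
Suppose that $(j_1,\dL)$, $(j_2,\dL)$, and $(j_3,\dL)$ are live with height $a$, where $j_1<j_2<j_3$. A fitting routing that uses $(j_1,\dL)$ has $H(p,j_2)>a$. So it uses $(j_2,\dR)$, and $h(j_2,\dR)>a$. A fitting routing that uses $(j_3,\dL)$ has $H(p,j_2)\le a$, so it must use $(j_2,\dL)$. But then $H(p,j_3)>a$, a contradiction.
\end{proof}

The live options $(j,\dL)$ with $j\in[p,p+n)$ have heights in $[0,k)$. We store them in an array indexed by height. By periodicity, the live $\dL$-options of any given height can then be found in constant time.

\subsection{Reduction to 2-SAT}\label{sub:sat}
\begin{construction}
For a guess $(p,q)$, the formula $\phi$ has one variable for the direction of each object. Its clauses exclude the options that are not live and express \eqref{eq:block} and \eqref{eq:step}. In addition, consider every live option $(i,\dR)$ with $i\in[p,p+n)$, every $u\in[i,t(i))$, and every live option $(j,\dL)$ with
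\[
h(j,\dL)=h(i,\dR)+u-i.
\]
Add a clause that forbids using both options, unless the route of $(j,\dL)$ contains $u$ and $u+1$ and swapping $i$ at $u$ with $j$ at $u+1$ is rational.
\end{construction}

\begin{proposition}\label{prop:guess}
Given a guess, one can in $O(\tau)$ time either find a successful routing or conclude that no successful routing respects the guess.
\end{proposition}
\begin{proof}
A successful routing that respects the guess fits by Lemma~\ref{lem:height} and satisfies \eqref{eq:block}. By Lemma~\ref{lem:geo}(d), it also satisfies the additional clauses. Conversely, a routing that satisfies $\phi$ has properties (a) and (b), so it has an execution. By (d) and \eqref{eq:fit}, each of its moves was examined in the construction. As the routing violates no clause, all these moves are rational.

Every clause has at most two literals. The admissible routes to the right have total length $O(\tau)$. By Lemma~\ref{lem:two}, $\phi$ has $O(\tau)$ clauses and is built in $O(\tau)$ time. Finally, a satisfying assignment of a 2-SAT formula can be found in linear time if one exists \cite{APT}.
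\end{proof}

\begin{theorem}\label{thm:cycle}
\ra{} with strict preferences on cycles can be decided in $O(m)\subseteq O(n^2)$ time. For a yes-instance, a sequence of rational swaps that reaches the target is found within the same time.
\end{theorem}
\begin{proof}
It remains to list guesses such that every successful routing respects one of them. We apply Proposition~\ref{prop:guess} to each guess and obtain the swaps from Lemma~\ref{lem:greedy}. Throughout, we ignore inadmissible options.

If there is an inversion, then there is one of the form $(i,i+1)$ with $i\in[0,n)$. By Lemma~\ref{lem:geo}(b), the guesses $(i,i+1)$ and $(i+1,i)$ suffice. They take $O(m)$ time.

Otherwise all blocks are singletons, so $\pi$ is the identity. Let $A$ be the number of objects whose $\dL$-option is admissible. Each of these routes has length $n-k\ge n/2$, so $An\le 2m$. If $A<k$, we reject. Otherwise we distinguish the two directions of copy $0$.
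\begin{itemize}
\item If copy $0$ moves right, then it makes $k$ moves. By Lemma~\ref{lem:cross}, its partners are the $k$ $\dL$-copies in $[1,n)$. By Lemma~\ref{lem:edge}, for every $u\in[0,k)$ one of these copies $j$ has $e(0,j)=u$. Choose $u\in[0,k)$ such that at most $A/k$ admissible options $(j,\dL)$ with $j\in[1,n)$ have $e(0,j)=u$. List the corresponding guesses $(0,j)$.
\item If copy $0$ moves left, then it makes $n-k$ moves, and its partners are the $\dR$-copies in $[1-n,0)$. Since $n-1<2(n-k)$, some $u\in[k-n,0)$ equals $e(i,0)$ for at most one $i\in[1-n,0)$. List the guess $(i,0)$ if this $i$ exists.
\end{itemize}
The list is computed in $O(nk)$ time and has at most $A/k+1\le 2A/k$ entries. Each guess takes $O(nk)$ time, so the total is $O(An)\subseteq O(m)$.
\end{proof}

The bound $O(n^2)$ is optimal. Let $n=2s\ge4$. Send the objects of the agents $0,\dots,s-1$ by $s$ steps to the right and the others by $s$ steps to the left. This routing has an execution with $s^2$ moves. Let every agent list exactly the objects that it holds, preferring later ones. Then this routing is successful, and no other routing is admissible. By Lemma~\ref{lem:greedy}, transposing two consecutive entries of any list gives a no-instance. There are at least $s^2$ disjoint pairs of consecutive entries, so a deterministic algorithm must read at least $n^2/4$ entries.

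\section{NP-hardness of \ra{} on Unicyclic Graphs}\label{sec:hard}
We reduce from satisfiability with exactly four distinct literals per clause. This problem is NP-hard, because a clause $C$ with three distinct literals can be replaced by $C\lor y$ and $C\lor\neg y$ for a new variable $y$. Let $F$ be such a formula with $\nu$ variables and $s$ clauses. We first translate $F$ into constraints on three-valued variables. We then represent each of these variables by three objects, exactly one of which travels counter-clockwise.

\subsection{A System of Constraints}
Identify the literals of $F$ with the residues modulo $2\nu$ in any way. For every \emph{phase} $t\in[0,2s+2]$, literal $\lambda$, and \emph{channel} $c\in\{0,1\}$, we introduce two variables $I^t_{\lambda,c}$ and $O^t_{\lambda,c}$, which we call \emph{groups}. The phases $0$ and $2s+2$ are \emph{boundary phases}. For $j\in[1,s]$, phase $2j$ is the \emph{clause phase} of the $j$-th clause.

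There are $K:=4\nu$ \emph{columns}, indexed by a residue and a channel. The group $I^t_{\lambda,c}$ lies in column $(\lambda+t-1,c)$, and $O^t_{\lambda,c}$ lies in column $(\lambda+t,c)$. Each column thus has one $I$-group and one $O$-group per phase. The groups $O^t_{\lambda,c}$ and $I^{t+1}_{\lambda,c}$ share a column and are called \emph{linked}. Two groups are \emph{neighbors} if they are linked, or if they lie in the same phase and in different columns.

\begin{construction}
The following pairs of neighbors are \emph{in conflict}:
\begin{itemize}
\item in an odd phase $t$, the groups $I^t_{\lambda,c}$ and $O^t_{\lambda,c'}$, for all $\lambda,c,c'$;
\item in a clause phase $t$, the groups $I^t_{\lambda,c}$ and $O^t_{\lambda,c}$, for all $\lambda,c$;
\item in the phase $t$ of a clause $\lambda_1\lor\dots\lor\lambda_4$, the pair $O^t_{\lambda_1,0},O^t_{\lambda_2,0}$ and the pair $O^t_{\lambda_3,1},O^t_{\lambda_4,1}$;
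\item in phase $t=2s+1$, the groups $I^t_{\lambda,c}$ and $I^t_{\neg\lambda,c'}$, for all $\lambda,c,c'$.
\end{itemize}
For an ordered pair $(g,f)$ of neighbors and $a\in\{1,2,3\}$, we define the set $D(g,f,a)$ of values allowed for $g$ when $f$ has value $a$. It is $\{1\}$ if $g$ and $f$ are in conflict and $a=2$. It is $\{2,3\}$ if $g$ lies in a clause phase and one of the following holds:
\begin{itemize}
\item $f$ is linked to $g$, and $a=1$;
\item $f$ has the same phase and the same channel as $g$, and $a=3$;
\item $f$ has the same phase as $g$ and the other channel, and $a\ne3$.
\end{itemize}
In all other cases it is $\{1,2\}$.
\end{construction}

A \emph{valuation} $z$ gives each group $g$ a value $z_g\in\{1,2,3\}$, with value $1$ in the boundary phases. It is \emph{consistent} if $z_g\in D(g,f,z_f)$ for all ordered pairs $(g,f)$ of neighbors. The idea is that each clause phase switches off one channel by means of the value $3$. The other channel checks half of the clause and passes the truth assignment on.

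\begin{lemma}\label{lem:csp}
$F$ is satisfiable if and only if there is a consistent valuation.
\end{lemma}
\begin{proof}
Take a satisfying assignment. Outside the boundary phases, first give $(I^t_{\lambda,c},O^t_{\lambda,c})$ the values $(2,1)$ if $\lambda$ is true and $(1,2)$ otherwise. Then, in each clause phase, keep a channel whose two clause literals include a true one. Change all groups of the other channel in this phase to $3$, and change the groups linked to them to $1$.

Two groups in conflict now have the values $(1,1)$, $(1,2)$, $(2,1)$, or $(3,3)$, so all sets $\{1\}$ are respected. Groups outside the clause phases have values in $\{1,2\}$. In a clause phase, one channel has only the value $3$ and the other has only values in $\{1,2\}$, as the sets within the phase require. Finally, a group in a clause phase and its linked group have the values $(1,2)$, $(2,1)$, or $(3,1)$, all of which are allowed. So the valuation is consistent.

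Conversely, let $z$ be consistent. No group in an odd phase has value $3$. In a clause phase, any two groups in different channels are neighbors and cannot both have value $3$. So each clause phase has a channel without the value $3$, which we call \emph{active}. Moreover, two groups in conflict do not both have value $2$, and a group in a clause phase and its linked group do not both have value $1$.

Call $\lambda$ \emph{marked} in an odd phase $t$ if $I^t_{\lambda,0}$ or $I^t_{\lambda,1}$ has value $2$. Suppose that this holds for some $t<2s+1$, and let $c$ be an active channel of phase $t+1$. The facts above force, in turn, the values $1,2,1,2$ on
\[
O^t_{\lambda,c},\quad I^{t+1}_{\lambda,c},\quad O^{t+1}_{\lambda,c},\quad I^{t+2}_{\lambda,c}.
\]
Hence $\lambda$ is marked in all later odd phases. In the phase $t$ of a clause, the conflict in an active channel $c$ gives value $1$ to $O^t_{\lambda,c}$ for some literal $\lambda$ of the clause. This literal is marked in phase $t+1$. So the literals marked in phase $2s+1$ meet every clause. By the last kind of conflict they include no complementary pair, and $F$ is satisfiable.
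\end{proof}

\subsection{The Graph and the Preferences}
We describe a schedule on a cycle of $3W$ agents, where $W:=2K$. The agents are numbered clockwise modulo $3W$.

\paragraph{The schedule.}
Each column has an $I$-\emph{bundle} and an $O$-\emph{bundle}. A bundle consists of two carriers for objects. Its \emph{pair} $P$ occupies two consecutive agents and moves clockwise. Its \emph{single} $S$ occupies one agent and moves counter-clockwise. In a \emph{meeting}, a pair on $x,x+1$ and a single on $x+2$ pass each other, so that the single is on $x$ and the pair is on $x+1,x+2$. We call $x$, $x+1$, and $x+2$ the \emph{left}, \emph{middle}, and \emph{right} agent of the meeting. Each agent takes the roles right, middle, left in cyclic order. Three consecutive roles right, middle, left belong to consecutive meetings of the same pair.

Number the columns modulo $K$ and place them in this order around the cycle, each as $S_I\,S_O\,P_O\,P_I$. In \emph{round} $r=1,2,\dots$, the two pairs of each column $\kappa$ pass the two singles of column $\kappa+r$. That is, $P_O\,P_I\,S_I\,S_O$ becomes $S_I\,S_O\,P_O\,P_I$ through the meetings
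\begin{equation}\label{eq:round}
(P_I,S_I),\quad(P_O,S_I),\quad(P_I,S_O),\quad(P_O,S_O),
\end{equation}
in this order. We use the rounds $1,\dots,(2s+3)K-1$.

A meeting of the two carriers of one bundle is a \emph{handover}, and all other meetings are \emph{ordinary}. Handovers occur in the rounds divisible by $K$. Each bundle starts with its group of phase $0$ and changes to its group of phase $t$ at its handover in round $tK$. Between the rounds $tK$ and $(t+1)K$, the groups of phase $t$ in different columns meet. In round $tK$, the two middle meetings in \eqref{eq:round} involve an $O$-group of phase $t-1$ and the $I$-group linked to it. Hence the ordinary meetings correspond one-to-one to the ordered pairs $(g,f)$ of neighbors, where the pair carries $g$ and the single carries $f$.

\paragraph{Objects and leaves.}
Each group $g$ has three objects $g_1,g_2,g_3$. For a valuation $z$, the single holds $g_{z_g}$, and the pair holds the other two objects with the smaller index in the rear. For every handover from a group $g$ to a group $f$, attach a new leaf to each of its three agents. For $i=1,2,3$, the leaf at the $i$-th agent from the left starts with $f_i$ and has target $g_i$. On the cycle, $\sigma_0$ is the placement of phase $0$ before the first round, and $\sigma$ is the placement of phase $2s+2$ after the last round. Neither depends on $z$.

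The \emph{canonical sequence} of $z$ follows the schedule. In an ordinary meeting, the object of the single is swapped with the two objects of the pair. A handover from $g$ to $f$ has three steps.
\begin{enumerate}
\item The object $g_{z_g}$ is swapped $3-z_g$ times counter-clockwise. The agents then hold $g_1,g_2,g_3$.
\item The three agents swap with their leaves and then hold $f_1,f_2,f_3$.
\item The object $f_{z_f}$ is swapped $z_f-1$ times counter-clockwise.
\end{enumerate}

Suppose that $g$ enters at a handover with left agent $x$. Before the next handover, its pair has ordinary meetings with the left agents $x+j$, and its single has ordinary meetings with the left agents $x-2j$, for $j\in[1,W)$. The next handover has left agent $x+W\equiv x-2W$. Thus $g_i$ travels from $x+i-1$ to $x+W+i-1$. It takes $2W$ counter-clockwise steps if $i=z_g$, and $W$ clockwise steps otherwise. The objects of the boundary phases cover only a part of such an arc, with at least one edge, and this part does not depend on $z$. In particular, each canonical sequence is an execution of a routing.

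\begin{construction}
A leaf lists its initial object and its target, and it prefers the target. The list of an agent on the cycle, read \emph{from worst to best}, is the concatenation of one \emph{segment} for each of its meetings, in chronological order.
\begin{center}
\begin{tabular}{lp{7.6cm}l}
\toprule
role & ordinary meeting $(g,f)$ & handover from $g$ to $f$\\
\midrule
left & $f_2,g_1,f_1,f_3$ if $g$ and $f$ are in conflict,\newline and $g_1,f_1,f_2,f_3$ otherwise & $g_1,f_1,f_2,f_3$\\[3pt]
middle & the $f_a$ with $D(g,f,a)\ne\{2,3\}$, then $g_2$,\newline then the other $f_a$ (each part by increasing $a$) & $g_1,g_2,f_2,f_3$\\[3pt]
right & $g_3$ & $f_3$\\
\bottomrule
\end{tabular}
\end{center}
To treat the boundary phases uniformly, we continue the schedule in both directions when forming the lists. We use fictitious groups, with $D=\{1,2\}$ in their meetings, and delete their objects afterwards. Only the rounds $0,\dots,(2s+3)K$ contribute other objects. Finally, we delete each object of a boundary phase from the lists of all agents outside its canonical route.
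\end{construction}

No object is listed twice. Indeed, with $x$ as above, $g_i$ occurs at the following agents:
\begin{itemize}
\item $x,\dots,x+i-1$, from its first handover;
\item $x+i,\dots,x+W+i-2$, from the ordinary meetings of its pair;
\item $x+W+i-1,\dots,x+W+1$, from its second handover (this range is empty for $i=3$);
\item $x+W+2,\dots,x+3W-1$, from the ordinary meetings of its single.
\end{itemize}
These ranges partition the cycle. The instance can be built in polynomial time.

\subsection{Correctness}
\begin{lemma}\label{lem:rational}
All swaps in the canonical sequence of a valuation $z$ are rational if and only if $z$ is consistent.
\end{lemma}
\begin{proof}
The table and the cyclic order of the roles give three facts about every meeting.
\begin{itemize}
\item[(i)] If the single arrives carrying $f$, then the previous segment of the right agent contains $f_1,f_2,f_3$, with $f_3$ last.
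\item[(ii)] If the pair arrives carrying $g$, then the previous segment of the middle agent contains $g_3$, and that of the left agent contains $g_2$.
\item[(iii)] If the pair leaves carrying $g$, then the next segment of the right agent contains $g_2$, and that of the middle agent contains $g_1$.
\end{itemize}
At a handover from $g$ to $f$, the preferences therefore include
\begin{align*}
\text{left:}\quad&g_2\prec g_1\prec f_1\prec f_2\prec f_3,\\
\text{middle:}\quad&g_3\prec g_1\prec g_2\prec f_2\prec f_3\prec f_1,\\
\text{right:}\quad&g_1,g_2\prec g_3\prec f_3\prec f_2.
\end{align*}
Step 1 is $(g_2,g_3,g_1)\to(g_2,g_1,g_3)\to(g_1,g_2,g_3)$, or $(g_1,g_3,g_2)\to(g_1,g_2,g_3)$, or empty. Step 3 is empty, or $(f_1,f_2,f_3)\to(f_2,f_1,f_3)$, or $(f_1,f_2,f_3)\to(f_1,f_3,f_2)\to(f_3,f_1,f_2)$. All these swaps, and those of step 2, are rational.

Now consider an ordinary meeting $(g,f)$, and let $a:=z_f$. The right agent gives up $f_a$ for $g_3$ or $g_2$, and it gains by (i) and (iii). The middle agent holds, in turn, the front object of the pair, $f_a$, and the rear object. The left agent gives up the rear object for $f_a$. By (ii) and (iii), the middle agent has $g_3\prec f_a\prec g_1$ and the left agent has $g_2\prec f_a$. By the table, the middle agent has $g_2\prec f_a$ exactly if $D(g,f,a)=\{2,3\}$, and the left agent has $g_1\prec f_a$ exactly if $D(g,f,a)\neq\{1\}$. So both swaps are rational precisely in the following cases:
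\begin{itemize}
\item $z_g=1$, so the pair holds $(g_2,g_3)$, and $D(g,f,a)\ne\{2,3\}$;
\item $z_g=2$, so the pair holds $(g_1,g_3)$, and $D(g,f,a)\ne\{1\}$;
\item $z_g=3$, so the pair holds $(g_1,g_2)$, and $D(g,f,a)=\{2,3\}$.
\end{itemize}
Since $D(g,f,a)$ is one of $\{1\}$, $\{1,2\}$, and $\{2,3\}$, this is equivalent to $z_g\in D(g,f,a)$.
\end{proof}

\begin{lemma}\label{lem:canonical}
Every successful routing is the routing of a canonical sequence.
\end{lemma}
\begin{proof}
A route is determined by which of two arcs of the cycle it uses. An object of a boundary phase uses its canonical arc, because the other arc has at least $W\ge2$ edges and its inner agents do not list the object.

Let $f$ be any other group, and let $x$ be the left agent of its first handover. We claim that at most one object of $f$ travels counter-clockwise. Let $v$ be the left agent of the meeting $(g,f)$, where $g$ is the group linked to $f$. Linked groups are not in conflict, so $f_1,f_2,f_3$ are consecutive in the list of $v$. We have $v=x-2j$ for some $j\in[1,W)$. Hence $v$ lies on the counter-clockwise arcs of all three objects, as an inner vertex for $f_1$ and $f_2$, and on none of their clockwise arcs.

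Suppose that $f_i$ and $f_{i'}$ with $i<i'$ both travel counter-clockwise. Then $v$ passes $f_i$ on along the cycle and receives an object $o$ that travels clockwise. Later it holds $f_{i'}$, so $f_i\prec_v o\prec_v f_{i'}$. Thus $o$ belongs to $f$, although no clockwise arc of $f$ contains $v$. This proves the claim.

A group with $\ell\in\{0,1\}$ counter-clockwise objects has total signed displacement
\[
(3-\ell)W-2\ell W=3W(1-\ell)\ge0
\]
along the cycle. In any execution, the displacements of all objects sum to zero. Those of the boundary objects also sum to zero, as any canonical sequence shows. Hence $\ell=1$ for every group $f$ outside the boundary phases. Let $z_f$ be the index of its counter-clockwise object. The routing is then that of the canonical sequence of $z$.
\end{proof}

\begin{theorem}\label{thm:hard}
\ra{} with strict preferences is NP-complete on unicyclic graphs. This holds for cycles with pendant leaves, and also for unicyclic graphs of maximum degree three.
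\end{theorem}
\begin{proof}
If $F$ is satisfiable, then $\sigma$ is reachable by Lemmas~\ref{lem:csp} and~\ref{lem:rational}. Conversely, let $\sigma$ be reachable. By Lemma~\ref{lem:canonical}, the routing of some canonical sequence is successful. By Lemma~\ref{lem:greedy}, all swaps of this sequence are rational. Lemmas~\ref{lem:rational} and~\ref{lem:csp} now show that $F$ is satisfiable.

To reduce the degree, consider an agent $v$ on the cycle with $q$ leaves. Let its $j$-th leaf in the order of the schedule start with the object $p_j$ and have the target $r_j$. Replace the leaves by a path $y_1,\dots,y_q$, with $y_1$ adjacent to $v$. Agent $y_i$ starts with $p_i$, has target $r_{q+1-i}$, and has the list
\[
p_i\prec r_1\prec p_{i+1}\prec r_2\prec\dots\prec p_q\prec r_{q+1-i}.
\]
In the canonical sequence, $v$ now trades $r_j$ for $p_j$ with $y_1$, and $r_j$ is then swapped down the path to $y_{q+1-j}$. By induction on $j$, each $y_i$ with $i\le q+1-j$ holds $p_{i+j-1}$ beforehand. It receives $r_j$ and then, if $i\le q-j$, the object $p_{i+j}$. So the agents on the path always gain. Routes within the pendant paths are forced, and the lists on the cycle are unchanged. Hence Lemmas~\ref{lem:rational} and~\ref{lem:canonical} hold with the same proofs.
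\end{proof}

\section{Conclusion}
Under strict preferences, \ra{} takes linear time on cycles and is NP-complete once trees may be attached to the cycle. Together with the algorithm for trees \cite{GLW}, this settles the complexity for every fixed bound on the feedback edge number. It also settles it for every fixed bound on the maximum degree. Degree three is NP-complete, whereas for degree at most two, Lemma~\ref{lem:greedy} and Theorem~\ref{thm:cycle} handle each component in linear time.

Our reduction attaches trees at an unbounded number of agents, and it uses long preference lists. We leave open whether unicyclic instances become tractable when the number of attachment points or the length of the lists is bounded. The complexity on a cycle with a single chord also remains to be determined.

\end{document}
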